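# Gradient-Flow SDEs Have a Critical Dimension for Learning Diffusivity and Fates from Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Out of equilibrium, the exact marginals of a gradient-flow SDE determine its drift and diffusivity. We determine how much of this survives when only $n$ cells are sampled. For potentials of Hölder smoothness $s>1$ on the $d$-dimensional torus, the minimax error for the diffusivity is $n^{-1/2}+n^{-4s/(4s+d)}$, up to constants. Every fate probability can be estimated at the same rate, and in general no faster, even when the diffusivity is known. For Lipschitz drift, the parametric rate is therefore available exactly when $d\le 8$. Three fixed, sufficiently close snapshots attain the rate, and no adaptive choice of sampling times improves it. The obstruction is homogenization: a landscape can be rough enough to slow cells down while its roughness is undetectable at every time. Without the gradient assumption, the parametric rate for Lipschitz drift already fails in dimension five.

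## 1 INTRODUCTION

A sequencing experiment measures each cell once. A developmental time course thus consists of independent samples from a few marginals of a stochastic process, and a model must supply the links between time points. The standard model is the gradient-flow SDE

$$\mathrm dX_t=-\nabla\Psi(X_t)\,\mathrm dt+\sigma\,\mathrm dW_t. \tag{1}$$

Two outputs of a fitted model are of particular interest. The diffusivity $\sigma^2$ measures how random development is. Fate probabilities, such as the probability that a cell occupies one region early and another later, describe the trajectories that the experiment cannot see.

Early theory recovered $\nabla\Psi$ from the marginals when $\sigma^2$ was given (Hashimoto et al., 2016; Lavenant et al., 2024). Guan et al. (2026) then showed that both parameters are determined precisely when the marginals change in time. Their theorem concerns exact marginals, and they leave its finite-sample counterpart open:

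> **Q:** *With a budget of $n$ cells and an unknown landscape, how accurately can one learn the diffusivity and the fate probabilities?*

**Contributions.** We answer this question for transient populations on the torus and potentials of smoothness $s>1$. Theorem 3.4 shows that

$$\boxed{\ \text{minimax error}\ \asymp\ r_n:=n^{-1/2}+n^{-4s/(4s+d)}.\ } \tag{2}$$

Our results have four consequences.

1. **There is a critical dimension.** The rate $n^{-1/2}$ is attainable if and only if $d\le4s$. For Lipschitz drift this means $d\le8$.
2. **Three snapshots are rate-optimal.** The upper bound uses three times that do not depend on $n$. The lower bound allows a new, adaptively chosen time for every cell.
3. **Knowing $\sigma^2$ does not improve the worst-case rate for fates.** This gives statistical support to the proposal of Guan et al. (2026) to learn $\sigma^2$ from the data.
4. **The gradient assumption has statistical value.** Without it, for $d\ge2$, the error for $\sigma^2$ is at least of order $n^{-4s/(4s+d+4)}$ (Theorem 3.5).

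The exponent in (2) is familiar from integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995). Those lower bounds perturb a density freely, whereas our marginals are tied together by one Fokker–Planck equation. Our main construction is a random landscape whose entire marginal flow imitates Brownian motion with the wrong diffusivity.

## 2 MATHEMATICAL SETUP

We work on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure. For integer $s$, the Hölder space $C^s$ means $C^{s-1,1}$, so $s=2$ is the case of Lipschitz drift. We fix the Sobolev exponent $q=d+4$.

Put $\beta=\sigma^2/2$ and let $\rho\propto e^{-\Psi/\beta}$ be the Gibbs density. The transition semigroup of (1) is

$$P_t=e^{-\beta tH_\rho},\qquad H_\rho v=-\rho^{-1}\nabla\cdot(\rho\nabla v).$$

It is self-adjoint on $L^2(\rho)$, and the marginal densities obey $p_{t+r}=\rho P_r(p_t/\rho)$.

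**Definition 2.1 (Transient models).** Fix $s>1$, $M\ge2$, $t_0>0$ and $0<\delta\le e^{-t_0}/4$. The class $\Theta$ consists of all $\theta=(\Psi,\sigma^2,p_0)$, with $p_0$ any probability measure, such that

$$\|\Psi\|_{C^s}\le M,\qquad M^{-1}\le\beta\le M,\qquad \|p_{t_0}-\rho\|_1\ge\delta .$$

The last condition quantifies the transience that identifiability requires.

**Definition 2.2 (Minimax risk).** An *$n$-cell procedure* chooses times $T_1,\dots,T_n\ge0$ and receives a fresh draw from $p_{T_i}$ after each choice. Each $T_i$ may be randomized and may depend on the earlier draws. The procedure then reports an estimate $\hat F$ of a target $F(\theta)$. We write $\mathbb P_\theta$ for the law of its record and set

$$\mathcal R_n(F;\Theta)=\inf_{\text{procedures}}\ \sup_{\theta\in\Theta}\big(\mathbb E_\theta|\hat F-F(\theta)|^2\big)^{1/2}.$$

Our targets are $\sigma^2$ and the *fate probabilities*

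$$\Gamma(\theta)=\Pr(X_{\tau_1}\in A_1,\dots,X_{\tau_l}\in A_l),$$

for fixed Borel sets $A_i$ and times $t_0\le\tau_1<\dots<\tau_l$. These times may lie beyond the last snapshot. We write $\Gamma^*$ for the case $l=2$, $A_1=A_2=\{0<x_d<\pi\}$.

Constants in $\lesssim$ and $O(\cdot)$ may depend on the class and on the fixed times and sets, but not on $n$ or $\theta$.

**Example 2.3 (Roughness slows diffusion).** On the line, take $\beta=1$ and $\Psi(x)=\varepsilon^s\cos(x/\varepsilon)$, which is bounded in $C^s$. Over long distances the process spreads with effective coefficient

$$\beta_{\rm eff}=\big(\langle e^{\Psi}\rangle\langle e^{-\Psi}\rangle\big)^{-1}=1-\tfrac12\varepsilon^{2s}+O(\varepsilon^{4s}),$$

where brackets average over a period (Lifson and Jackson, 1962; Zwanzig, 1988). This suggests that overlooking roughness at scale $\varepsilon$ causes an error of order $\varepsilon^{2s}$.

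## 3 MINIMAX RESULTS

We first construct rough landscapes that no procedure can reliably tell from a flat one, and then deduce the main theorem. Standard tools are stated in Appendix A.

### 3.1 Rough Landscapes That Look Flat

In this subsection $d>4s$, so $d\ge5$. For a small $\kappa\in(0,1)$ put

$$\varepsilon=n^{-2/(4s+d)},\qquad \eta=\kappa\varepsilon^s .$$

Implicit constants do not depend on $\kappa$, and $o(1)$ refers to $n\to\infty$ with $\kappa$ fixed.

Fix a nonzero smooth radial function $b_0$ supported in the unit ball, and let $b=\partial_db_0$. Draw $\lceil\varepsilon^{-d}\rceil$ uniform centres $z_j\in\mathbb T$ and uniform signs $\xi_j$, all independent. Call a centre *isolated* if no other centre lies within distance $2\varepsilon$ (Matérn's hard-core rule). Define

$$h(x)=\sum_{z_j\text{ isolated}}\xi_j\,b\Big(\frac{x-z_j}{\varepsilon}\Big),\qquad \rho=1+\eta h .$$

This field has three properties.

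**(H1)** The bumps are disjoint, so $\|h\|_\infty\lesssim1$, $\|\eta h\|_{C^s}\lesssim\kappa$ and $\int h=0$. The law of $h$ is invariant under translations, under $x\mapsto-x$, and under $h\mapsto-h$.

**(H2)** Resampling one pair $(z_j,\xi_j)$ adds or removes $O(1)$ bumps. Indeed, the other centres whose status changes are $2\varepsilon$-separated and lie within $2\varepsilon$ of the old or new position.

**(H3)** By translation invariance, distinct Fourier coefficients of $h$ are uncorrelated. Independence of the signs gives
$$w_m:=\mathbb E|\hat h(m)|^2=a_\varepsilon\varepsilon^d|\hat b(\varepsilon m)|^2,$$
where $a_\varepsilon$ has a positive limit because the probability of being isolated does. Thus $w_m\lesssim\varepsilon^d$ and $\sum_m w_m\lesssim1$. Since $|\hat b(\xi)|^2=\xi_d^2|\hat b_0(\xi)|^2$, Riemann summation gives

$$\sum_{m\ne0}w_m\frac{mm^\top}{|m|^2}\longrightarrow\mathsf M=\nu\,\mathrm{diag}(1,\dots,1,3),\qquad \nu>0. \tag{3}$$

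We need to match the rough flow to a flat one with precision $n^{-1/2}$, which is much smaller than $\eta^2$. The next lemma, proved in Appendix B.1, uses symmetry to match the averages exactly.

**Lemma 3.1 (An approximate eigenfunction).** *For large $n$ there are a deterministic number $\mu=1-(\nu+o(1))\eta^2$ and a real function $\varphi$, depending on $h$, with the following properties. The residual $R=\rho(H_\rho-\mu)\varphi$ contains only the frequencies $|k|=1$, and:*

1. *$\|\varphi-\cos x_1\|_\infty+\|R\|_2\lesssim\eta$ and $\int\rho\varphi=0$.*
2. *$\mathbb E[\rho\varphi]=\cos x_1$ and $\mathbb ER=0$.*
3. *Resampling one pair changes $\varphi$ by $O(\eta\varepsilon^d)$ in $L^1$, and $R$ by $O(\eta\varepsilon^d)$ in $L^2$.*

Let $\bar p_t=1+\frac12e^{-\mu t}\cos x_1$, and define a rough model and a flat model by

$$\theta_h=\big(-\log\rho,\ 2,\ \rho(1+\tfrac12\varphi)\big),\qquad \bar\theta=(0,\ 2\mu,\ \bar p_0).$$

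The marginals of $\bar\theta$ are $\bar p_t$.

**Proposition 3.2 (Roughness is undetectable).** *For small $\kappa$ and large $n$, the model $\bar\theta$ and all the models $\theta_h$ lie in $\Theta$. Uniformly over $n$-cell procedures,*

$$\mathrm{TV}\big(\mathbb E_h\mathbb P_{\theta_h},\ \mathbb P_{\bar\theta}\big)\le C\kappa^2+o(1).$$

*Proof.* Let $p_t$ be the marginals of $\theta_h$, and put

$$\tilde p_t=\rho\big(1+\tfrac12e^{-\mu t}\varphi\big)=(1-e^{-\mu t})\rho+e^{-\mu t}p_0 .$$

By Lemma 3.1(1), these are probability densities bounded below. Duhamel's formula gives

$$P_t\varphi-e^{-\mu t}\varphi=-\int_0^te^{-\mu r}P_{t-r}(R/\rho)\,\mathrm dr,\qquad\text{so}\qquad \sup_{t\ge0}\|p_t-\tilde p_t\|_2\lesssim\|R\|_2. \tag{4}$$

Hence $\|p_{t_0}-\rho\|_1\to e^{-t_0}/\pi>\delta$ uniformly in $h$, and the same limit holds for $\bar\theta$. With (H1), this proves membership in $\Theta$.

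*Step 1: replace $p_t$ by $\tilde p_t$.* Let $\tilde{\mathbb P}_h$ be the law of the record when the draws come from $\tilde p_t$. The chain rule for relative entropy and (4) give $\mathrm{KL}(\mathbb P_{\theta_h}\|\tilde{\mathbb P}_h)\lesssim n\|R\|_2^2$. By Lemma 3.1 and the Efron–Stein inequality,

$$n\,\mathbb E\|R\|_2^2\lesssim n\varepsilon^{-d}(\eta\varepsilon^d)^2=\kappa^2\varepsilon^{d/2}\to0 .$$

By Pinsker's inequality, it suffices to treat $\mathbb E_h\tilde{\mathbb P}_h$.

*Step 2: remove the choice of times.* Given $n$ draws from $\rho$ and $n$ draws from $p_0$, we can simulate $\tilde{\mathbb P}_h$. We answer a query at time $t$ with an unused draw from $p_0$ with probability $e^{-\mu t}$, and with one from $\rho$ otherwise. This rule does not depend on $h$. Applied to draws from $1$ and $\bar p_0$, it produces $\mathbb P_{\bar\theta}$. So it suffices to compare $\mathbb E_h[\rho^{\otimes n}\otimes p_0^{\otimes n}]$ with $1^{\otimes n}\otimes\bar p_0^{\otimes n}$.

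*Step 3: bound the $\chi^2$ divergence.* Let primes denote an independent copy. Then

$$1+\chi^2=\mathbb E\Big[\Big(\int\rho\rho'\Big)^n\Big(\int\frac{p_0p_0'}{\bar p_0}\Big)^n\Big]\le\mathbb Ee^{nZ},$$

where

$$Z=\int(\rho-1)(\rho'-1)+\int\frac{(p_0-\bar p_0)(p_0'-\bar p_0)}{\bar p_0}.$$

Given $h'$, the variable $Z$ is centred, by (H1) and Lemma 3.1(2). The primed factors are $O(\eta)$ uniformly. Resampling one pair changes the unprimed factors by $O(\eta\varepsilon^d)$ in $L^1$, and hence changes $Z$ by $O(\eta^2\varepsilon^d)$. The bounded differences inequality yields

$$\mathbb Ee^{nZ}\le\exp(Cn^2\eta^4\varepsilon^d)=e^{C\kappa^4}.$$

We conclude with $\mathrm{TV}\le\sqrt{\chi^2}$. ∎

By (3), the roughness slows motion along $x_d$ three times as much as along the other axes. The sampled population barely reflects this, because it is relaxing along $x_1$. Individual cells are affected, however. Let $\theta_h^\dagger$ be $\theta_h$ with $x_2$ and $x_d$ exchanged, and let $\Gamma_0=\Gamma^*(0,2,\bar p_0)$. Appendix B.2 proves the following.

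**Lemma 3.3 (Roughness changes fates).** *There is $c_*>0$ such that*

$$\mathbb E\,\Gamma^*(\theta_h)-\mathbb E\,\Gamma^*(\theta_h^\dagger)=(2\nu c_*+o(1))\eta^2 .$$

*For large $n$, both $\Gamma^*(\theta_h)-\Gamma_0$ and $\Gamma^*(\theta^\dagger_h)-\Gamma_0$ have second moment $O(\eta^4)$.*

### 3.2 The Sharp Rate

**Theorem 3.4 (Minimax rate for diffusivity and fates).** *Let $d\ge1$ and $s>1$. There is $c_0=c_0(d,s,M,t_0)>0$ such that the following hold for all large $n$.*

*(a) Fix $t_0<t_1<t_2\le t_0+c_0\delta$, and let $F$ be $\sigma^2$ or any fate probability. An estimator using $\lfloor n/3\rfloor$ cells at each of these three times satisfies*
$$\sup_{\theta\in\Theta}\big(\mathbb E_\theta|\hat F-F(\theta)|^2\big)^{1/2}\lesssim r_n .$$

*(b) Conversely,*
$$\mathcal R_n(\sigma^2;\Theta)\gtrsim r_n\qquad\text{and}\qquad\mathcal R_n\big(\Gamma^*;\Theta\cap\{\sigma^2=2\}\big)\gtrsim r_n .$$

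*Proof.* Part (a) is proved in Section 4. We prove (b).

*The term $n^{-1/2}$.* Start from the model $(0,2,\bar p_0)$, where $\bar p_0=1+\frac12\cos x_1$. For the target $\sigma^2$, increase $\sigma^2$ by $\kappa n^{-1/2}$.

For the target $\Gamma^*$, write $\Gamma^*=\int p_0g_1$, where $g_1=P_{\tau_1}(fP_{\tau_2-\tau_1}f)$ and $f=\mathbf 1_{\{0<x_d<\pi\}}$. The function $g_1$ is nonconstant, because $fP_{\tau_2-\tau_1}f$ is nonconstant and the heat semigroup is injective. Add $\kappa n^{-1/2}(g_1-\int g_1)$ to the initial density.

In both cases the target moves by at least $c\kappa n^{-1/2}$, while the marginals move by $O(\kappa n^{-1/2})$ in $L^2$, uniformly in time. The two records then have relative entropy $O(\kappa^2)$, and Le Cam's two-point bound applies. This settles $d\le4s$.

*The term $n^{-4s/(4s+d)}$, for $d>4s$.* The diffusivities of $\theta_h$ and $\bar\theta$ differ by the deterministic amount
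$$2(1-\mu)\asymp\eta^2=\kappa^2n^{-4s/(4s+d)}.$$
For small $\kappa$, Proposition 3.2 and Le Cam's bound give the claim for $\sigma^2$.

For $\Gamma^*$, put $\mathbb Q=\mathbb E_h\mathbb P_{\theta_h}$ and $\mathbb Q^\dagger=\mathbb E_h\mathbb P_{\theta_h^\dagger}$. The exchange of coordinates fixes $\bar\theta$, so $\mathrm{TV}(\mathbb Q,\mathbb Q^\dagger)\le C\kappa^2+o(1)$. Suppose $\hat\Gamma$ has risk at most $\epsilon_*$ on $\Theta\cap\{\sigma^2=2\}$. Lemma 3.3 and Cauchy–Schwarz give

$$\nu c_*\eta^2\le2\epsilon_*+\Big|\int(\hat\Gamma-\Gamma_0)\,\mathrm d(\mathbb Q-\mathbb Q^\dagger)\Big|\le2\epsilon_*+C(\epsilon_*+\eta^2)\,\mathrm{TV}(\mathbb Q,\mathbb Q^\dagger)^{1/2}.$$

Fixing $\kappa$ small enough gives $\epsilon_*\gtrsim\eta^2$. ∎

The construction also applies to rotational drifts. Define $\Theta^{\rm all}$ like $\Theta$, but with an arbitrary drift of $C^{s-1}$ norm at most $M$, and with $\rho$ its stationary density. Appendix C proves the following.

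**Theorem 3.5 (The cost of non-gradient drift).** *For $d\ge2$ and large $n$,*
$$\mathcal R_n(\sigma^2;\Theta^{\rm all})\gtrsim n^{-4s/(4s+d+4)}.$$

This is polynomially larger than $r_n$ whenever $d>4s-4$. Small vortices change the effective diffusivity as much as small wells do. They are harder to detect because they leave the stationary density flat.

## 4 A THREE-STAGE ESTIMATOR FROM THREE SNAPSHOTS

We show that each target is locally a holomorphic function of $\mathbf p=(p_{t_0},p_{t_1},p_{t_2})$. We then estimate its Taylor expansion.

### 4.1 Inverting the Snapshot Map

Let $v$ be an eigenfunction of $\beta H_\rho$ with eigenvalue $\lambda$. Let $p'_t$ be the flow with parameters $\Psi'\in W^{1,q}$ and $\beta'$, started from $p'_{t_0}=p_{t_0}$. Testing both Fokker–Planck equations against $v$ gives

$$e^{\lambda t}\!\int(p'_t-p_t)v=\int_{t_0}^te^{\lambda r}\big\langle\nabla\cdot(p'_r\nabla(\Psi'-\Psi))+(\beta'-\beta)\Delta p'_r,\ v\big\rangle\,\mathrm dr. \tag{5}$$

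The right side contains the residual operator of Guan et al. (2026). The next lemma draws their conclusion from three times.

**Lemma 4.1 (Vanishing residual).** *Let $t_2-t_0\le c_0\delta$ with $c_0$ small. Let $(\lambda_j,v_j)$ be the eigenpairs of $\beta H_\rho$ for one model in $\Theta$, and let $p_t$ be the marginals of another, possibly the same. For real $\psi\in H^1$ and $\gamma\in\mathbb R$, put $S_t=\nabla\cdot(p_t\nabla\psi)+\gamma\Delta p_t$. If*

$$\int_{t_0}^{t_i}e^{\lambda_jt}\langle S_t,v_j\rangle\,\mathrm dt=0\qquad\text{for all }j\text{ and }i=1,2,$$

*then $\gamma=0$ and $\nabla\psi=0$. If $\gamma=0$ is given, the condition for $i=1$ suffices.*

*Proof.* Put $\ell=t_2-t_0$ and $N=\|\nabla\psi\|_2+|\gamma|$. By Lemma A.1, $\dot S_t$ and $\ddot S_t$ are $O(N)$ in $H^{-1}$. Taking the $v_j$ real and orthonormal in $L^2(\rho)$, we have
$$\|S\|_{H^{-1}}^2\asymp\sum_j\frac{\langle S,v_j\rangle^2}{1+\lambda_j}.$$

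Each function $t\mapsto\langle S_t,v_j\rangle$ has a zero in $(t_0,t_1)$ and another in $(t_1,t_2)$. By Rolle's theorem its derivative has a zero too. Integrating from these zeros and applying Minkowski's inequality gives

$$\|S_{t_0}\|_{H^{-1}}\lesssim\ell N,\qquad\|\dot S_{t_0}\|_{H^{-1}}\lesssim\ell N .$$

The first bound uses only $i=1$.

Write $p=p_{t_0}$ and $\zeta=\psi+\gamma\log p$. Then

$$S_{t_0}=\nabla\cdot(p\nabla\zeta),\qquad \dot S_{t_0}=\nabla\cdot(\dot p\nabla\zeta)+\gamma\nabla\cdot\big(p\nabla(\dot p/p)\big).$$

By the energy estimate, the first identity gives $\|\nabla\zeta\|_2\lesssim\ell N$. The second then gives $|\gamma|\,\|\nabla(\dot p/p)\|_2\lesssim\ell N$. Since $\int\dot p=0$, Poincaré's inequality and Lemma A.1 give $\|\nabla(\dot p/p)\|_2\gtrsim\|\dot p\|_2\gtrsim\delta$.

Thus $N\lesssim\|\nabla\zeta\|_2+|\gamma|\lesssim\ell N/\delta$, with constants depending only on $d,s,M,t_0$. For small $c_0$ this forces $N=0$. If $\gamma=0$, only the first bound is needed. ∎

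We now use finite products of $\mathbb C$ and of the complex spaces $C(\mathbb T)$ and $L^\infty$. Each product carries a supremum norm and an $L^2$ norm. Call a map $\Phi$ *tame* if it is holomorphic for the supremum norms and
$$\|D\Phi(y)h\|_2\le C\|h\|_2,$$
with $C$ locally bounded in $y$.

Compositions, products, quotients by nowhere vanishing continuous functions, and spatial integrals preserve tameness. By Cauchy's estimate, $D\Phi(y)$ depends continuously on $y$ as an operator between the $L^2$ completions.

Let $\mathcal P=\{\mathbf p(\theta):\theta\in\Theta\}$.

**Proposition 4.2 (Targets are tame in the snapshots).** *In the setting of Theorem 3.4(a), $\mathcal P$ is compact in $C(\mathbb T)^3$. There are $r,C>0$ such that the ball of radius $r$ about any point of $\mathcal P$ carries a holomorphic function $\Phi$ with*

$$|D\Phi(\cdot)h|\le C\|h\|_2,\qquad \Phi(\mathbf p(\theta))=F(\theta)\ \text{ whenever }\mathbf p(\theta)\text{ lies in the ball}.$$

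*Proof.* Represent a model by $y=(p,\rho,\beta)$, where $p=p_{t_0}$. Its snapshots are
$$\mathcal F(y)=(p,\mathcal F_1(y),\mathcal F_2(y)),\qquad \mathcal F_i(y)=\rho P_{t_i-t_0}(p/\rho).$$
Its fate probabilities have the form $\int p\,P_{\tau_1-t_0}(\mathbf 1_{A_1}P_{\tau_2-\tau_1}(\mathbf 1_{A_2}\cdots))$. By Lemma A.2, $\mathcal F$ and $F$ are tame near the set $\mathcal Y$ of such $y$.

*Step 1: global injectivity.* The set $\mathcal Y$ is compact. Indeed, any sequence of models has a subsequence along which $\beta$ converges, $\Psi$ and $p_{t_0}$ converge uniformly, and $p_0$ converges weakly. By Lemma A.2, the identity $\int p_{t_0}g=\int P_{t_0}g\,\mathrm dp_0$ passes to the limit. So the limit is again in $\mathcal Y$.

By (5) and Lemma 4.1, $\mathcal F$ is injective on $\mathcal Y$. It is therefore a homeomorphism onto $\mathcal P$.

*Step 2: the kernel of the derivative.* Fix $y_*=(p,\rho,\beta)\in\mathcal Y$. By Lemma A.2,

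$$D\mathcal F_1(y_*)(k,h,\gamma)=uh+\rho\,\mathcal K(k,h,\gamma),\qquad u=p_{t_1}/\rho>0, \tag{6}$$

where $\mathcal K$ maps bounded inputs into $W^{1,q}$ and is compact for both norms.

Put $\mathcal G_0(y)=(p,\ \mathcal F_1(y)+\int\rho-1)$. The operator $D\mathcal G_0(y_*)$ is real, so consider a real vector $(k,h,\gamma)$ in its kernel. Then $k=0$. Conservation of mass, $\int\mathcal F_1(y)=\int p$, gives $\int h=0$. Hence (6) vanishes, which shows that $h\in W^{1,q}$.

Apply (5) with $\beta'=\beta+\alpha\gamma$ and $\Psi'=-\beta'\log(\rho+\alpha h)$, divide by $\alpha$, and let $\alpha\to0$. The flows $p'_t$ converge boundedly to $p_t$, by Lemma A.2 and the maximum principle. We obtain

$$e^{\lambda_jt_i}\int v_j\,D\mathcal F_i(y_*)(0,h,\gamma)=\int_{t_0}^{t_i}e^{\lambda_jt}\langle S_t,v_j\rangle\,\mathrm dt,$$

with $S_t$ as in Lemma 4.1 and $\psi=-\gamma\log\rho-\beta h/\rho$. Suppose that either $\gamma=0$ or $D\mathcal F_2(y_*)(0,h,\gamma)=0$. Lemma 4.1 then gives $\gamma=0$ and $h/\rho$ constant. Since $\int h=0$, we get $h=0$.

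*Step 3: local inversion.* By Step 2, (6) and the Fredholm alternative, the derivative of $\mathcal G_0$ in $(p,\rho)$ is invertible. So $\ker D\mathcal G_0(y_*)$ is spanned by one real vector $y_0$. Step 2 also shows that $g=D\mathcal F_2(y_*)y_0\ne0$. Define
$$\mathcal G(y)=\Big(\mathcal G_0(y),\ \int g\,\mathcal F_2(y)\Big).$$

Then $D\mathcal G(y_*)$ is injective. It is a compact perturbation of $\mathrm{diag}(1,u,1)$ for both norms, so it is invertible for the supremum norm. On the $L^2$ completion it therefore has dense range and index zero, so it is invertible there too. The inverse function theorem gives a tame local inverse of $\mathcal G$. Set

$$\Phi(f_0,f_1,f_2)=F\Big(\mathcal G^{-1}\Big(f_0,f_1,\int gf_2\Big)\Big).$$

By Step 1, every $y\in\mathcal Y$ with $\mathcal F(y)$ near $\mathcal F(y_*)$ lies near $y_*$. Since $\int\rho=1$ on $\mathcal Y$, we have $\Phi(\mathcal F(y))=F(y)$ for these $y$. A finite subcover of $\mathcal P$ makes $r$ and $C$ uniform. ∎

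### 4.2 The Estimator

We view triples as functions on three copies of $\mathbb T$. Put $K=\max(n,n^{2d/(4s+d)})$, so that

$$n\le K\le n^2,\qquad K^{-2s/d}\le r_n,\qquad \sqrt K/n\le r_n. \tag{7}$$

Fix a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ equal to $1$ near $0$. Let $V_N$ be the Fourier multiplier $\chi(k/N^{1/d})$. It has rank $O(N)$, and $\|h-V_Nh\|_\infty\lesssim N^{-s/d}\|h\|_{C^s}$.

Set $(N_1,N_2,N_3,N_4)=(n,\sqrt{nK},K,\infty)$, and split the identity into

$$Q_1=V_{N_1},\quad Q_2=V_{N_2}-V_{N_1},\quad Q_3=V_{N_3}-V_{N_2},\quad Q_4=I-V_{N_3}.$$

For $k\le3$, call a tuple $(i_1,\dots,i_k)$ *retained* if the product of the $N_{i_j}$, with one largest factor omitted, is at most $n^{k-2}K$. A retained tuple contains at most one index $4$.

> **Algorithm 1.** Split each snapshot into four equal folds.
>
> 1. **Pilot.** Compute kernel density estimates from fold $0$. Let $\hat{\mathbf p}$ be the nearest point, in supremum norm, of a finite $a_n$-net of $\mathcal P$, where $a_n=(\log n/n)^{s/(2s+d)}$.
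> 2. **Expansion.** Take $\Phi$ about $\hat{\mathbf p}$ from Proposition 4.2, and put $\mathsf T_k=D^k\Phi(\hat{\mathbf p})/k!$.
> 3. **Correction.** Let $\hat h_j$ be the empirical measures of fold $j$ minus $\hat{\mathbf p}$. Return the real part of
> $$\Phi(\hat{\mathbf p})+\sum_{k=1}^3\ \sum_{\text{retained}}\mathsf T_k(Q_{i_1}\hat h_1,\dots,Q_{i_k}\hat h_k).$$

Each term is evaluated by integrating its $L^2$ kernel, constructed below, against the $\hat h_j$.

*Proof of Theorem 3.4(a).* Put $h=\mathbf p-\hat{\mathbf p}$. Lemma A.1 gives $\|h\|_{C^s}\lesssim1$, and (T4) in Appendix A gives $\mathbb E\|h\|_\infty^8\lesssim a_n^8\lesssim r_n^2$. We condition on fold $0$. Cauchy's estimates, applied to $D\Phi$, give

$$|\mathsf T_k(h_1,\dots,h_k)|\lesssim\|h_1\|_\infty\cdots\|h_{k-1}\|_\infty\|h_k\|_2. \tag{8}$$

By symmetry, any one slot may carry the $L^2$ norm.

*Taylor remainder.* We have
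$$\Big|F(\theta)-\Phi(\hat{\mathbf p})-\sum_{k=1}^3\mathsf T_k(h,\dots,h)\Big|\lesssim\|h\|_\infty^4 .$$
This follows from holomorphy if $\|h\|_\infty\le r/2$, and from boundedness of every term otherwise. Its contribution to the risk is $O(r_n)$.

*Discarded terms.* We have $\|Q_1h\|_\infty\lesssim1$ and $\|Q_ih\|_\infty\lesssim N_{i-1}^{-s/d}$ for $i\ge2$. A discarded tuple with two indices $4$ contributes $O(K^{-2s/d})$.

Any other discarded tuple is a triple with all indices at least $2$ and two indices at least $3$. It contributes $O((N_1N_2^2)^{-s/d})=O((n^2K)^{-s/d})$. Both bounds are $O(r_n)$ by (7).

*Retained terms.* Fix a retained tuple and a nonempty set $J$ of its slots. Insert $h$ in the slots outside $J$. Among the slots in $J$, set aside one with largest index and expand the others in the Fourier basis.

Fourier basis functions have supremum norm $1$. So by (8), each choice of frequencies leaves a linear functional of $L^2$ norm $O(1)$ in the slot set aside. By Parseval's identity, the form in the slots $J$ has an $L^2$ kernel $g_J$, and $\|g_J\|_2^2$ is at most a constant times the number of frequency choices. Thus

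$$\|g_J\|_2^2\lesssim 1,\ K,\ nK\qquad\text{for}\qquad|J|=1,\ 2,\ 3 .$$

Write $\hat h_j=h+Z_j$. The $Z_j$ are independent centred empirical measures, and $\mathbb E|\int g\,\mathrm dZ_j|^2\lesssim\|g\|_2^2/n$. The error of the retained term is $\sum_{J\neq\emptyset}\int g_J\prod_{j\in J}\mathrm dZ_j$. Applying the variance bound one slot at a time, its second moment is at most a constant times

$$\frac1n+\frac K{n^2}+\frac{nK}{n^3}\lesssim r_n^2 .$$

There are boundedly many terms, so the theorem follows. ∎

## 5 RELATED WORKS

**Identifiability from marginals.** The closest work is Guan et al. (2026), whose residual argument is the starting point of Lemma 4.1. Their three-marginal result uses exact marginals, random times and a countable set of candidates. Yu and Li (2026) identify general smooth SDEs from the full flow for a comeager set of initial densities. They also leave recovery from samples open.

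**Rates for snapshot data.** Lavenant et al. (2024) prove consistency for the path law with known diffusivity. Yi et al. (2026) find the minimax rate for the time-dependent tangent velocity. For (1) this field is $-\nabla\Psi-\beta\nabla\log p_t$, which mixes drift with diffusion. Nguyen and Malysheva (2026) give conditional rates for rotational drift in a linearized experiment with known diffusion. To our knowledge, Theorem 3.4 is the first sharp rate for the constant diffusivity from snapshots with an unknown nonparametric potential.

**Estimation of functionals.** The threshold $s=d/4$ goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). The $\chi^2$ calculation with random signs follows Ingster (1987). Section 4.2 adapts the cubic corrections of Kerkyacharian and Picard (1996) and Robins et al. (2008), including their omission of terms with several high frequencies. Evaluating Taylor terms on independent folds is also an established device (see Koltchinskii and Li, 2023).

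**Homogenization.** The matrix (3) is the small-amplitude correction described by Tartar (1990). The function $\varphi$ is an approximate Bloch wave, in the spirit of Benoit and Gloria (2019), obtained here by a Schur complement. Enhancement of diffusion by incompressible flows is classical (Fannjiang and Papanicolaou, 1994). Pavliotis and Stuart (2007) study how fine scales bias estimators based on trajectories. We use these effects to bound the accuracy of every procedure based on marginals.

## 6 CONCLUSIONS

Transience makes a gradient-flow SDE identifiable in every dimension, but the attainable accuracy changes at $d=4s$. Above this threshold, the dominant error comes from features of the landscape that are too fine to detect and still slow the population. Neither further time points nor knowledge of the diffusivity removes their effect on fates. For Lipschitz drift in dimension $d>8$, accuracy $\epsilon$ requires of order $\epsilon^{-(1+d/8)}$ cells, and three snapshots of that size suffice.

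**Limitations and future work.** We work on the torus and do not model measurement noise. The upper bound assumes that the class is known and that three sampling times lie in a short window, whose length is independent of $n$. We make no claim that the estimator is computationally efficient. For non-gradient drift we prove only a lower bound.

## A THEORETICAL BACKGROUND

We use the following standard facts.

- **(T1)** At a fixed positive time, a diffusion on $\mathbb T$ with bounded drift and constant diffusivity has transition density between two positive constants. These depend only on $d$, the time, and bounds on the drift and on $\beta^{\pm1}$ (Aronson, 1968).
- **(T2)** The $W^{2,m}$ and Schauder estimates hold on $\mathbb T$ (Gilbarg and Trudinger, 2001). For positive Lipschitz $\rho$, the operator $1-\nabla\cdot\rho\nabla:W^{1,m}\to W^{-1,m}$ is an isomorphism for every $1<m<\infty$.
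- **(T3)** Suppose a function $Z$ of independent variables changes by at most $c_j$ when the $j$th is resampled. Then $\operatorname{Var}Z\le\sum c_j^2$ and $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\sum c_j^2/8}$ (Boucheron et al., 2013).
- **(T4)** Over a bounded set of $C^s$ densities, a suitable kernel estimator from $n$ samples satisfies $\mathbb E\|\hat p-p\|_\infty^8\lesssim(\log n/n)^{8s/(2s+d)}$ (Giné and Nickl, 2016, §5.1).

**Lemma A.1 (Regularity of the marginals).** *For $\theta\in\Theta$ and $t\ge t_0$,*
$$c\le p_t\le C,\qquad\|\partial_t^jp_t\|_{C^s}\le C\quad(j=0,1,2),\qquad\|\dot p_{t_0}\|_2\ge c\delta,$$
*where $c,C>0$ depend only on $d,s,M,t_0$.*

*Proof.* Put $u_t=p_t/\rho$. By (T1) and the maximum principle, $u_t$ is bounded above and below for $t\ge t_0/2$. The spectral theorem then gives $\|H_\rho^ku_t\|_2\le C_k$ for all $k$ and all $t\ge t_0$.

Write $\Delta v+\nabla\log\rho\cdot\nabla v=-H_\rho v$, and note that $\nabla\log\rho$ is bounded in $C^{s-1}$. Iterating the estimates in (T2) gives $\|v\|_{C^s}\lesssim\sum_{k\le k_0}\|H_\rho^kv\|_2$ for some $k_0(d,s)$. This bounds $\partial_t^jp_t=\rho(-\beta H_\rho)^ju_t$.

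Finally, the spectral gap of $H_\rho$ is at least $\min\rho/\max\rho$. Hence $\|\dot p_{t_0}\|_2\gtrsim\|u_{t_0}-1\|_{L^2(\rho)}\ge\|p_{t_0}-\rho\|_1\ge\delta$. ∎

**Lemma A.2 (The semigroup is tame).** *Let $\rho_*$ be positive and Lipschitz, and let $\beta_*,t>0$. For some complex neighbourhood $U\subset C(\mathbb T)\times\mathbb C$ of $(\rho_*,\beta_*)$, the map $(\rho,\beta,g)\mapsto P_tg$ extends to a tame map $U\times L^\infty\to C(\mathbb T)$. Its derivative maps bounded inputs into $W^{1,q}$ and is compact for both the supremum and the $L^2$ norms.*

*Proof.* Let $\Sigma=\{|z|\ge1,\ |\arg z|\le3\pi/4\}$. For $z\in\Sigma$ and $\rho$ uniformly close to $\rho_*$,
$$\Big|\int\rho\,(z|v|^2+|\nabla v|^2)\Big|\gtrsim\|v\|_{H^1}^2 .$$
So $\mathsf R_z=(z\rho-\nabla\cdot\rho\nabla)^{-1}$ is uniformly bounded from $H^{-1}$ to $H^1$.

By (T2), interpolation and a Neumann series, $1-\nabla\cdot\rho\nabla:W^{1,m}\to W^{-1,m}$ is uniformly invertible for $q/(q-1)\le m\le q$. The function $v=\mathsf R_zf$ satisfies
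$$v=(1-\nabla\cdot\rho\nabla)^{-1}\big(f+(1-z\rho)v\big).$$
Finitely many applications of Sobolev embedding therefore give

$$\|\mathsf R_z\|_{W^{-1,m}\to W^{1,m}}\lesssim|z|^{C}\tag{9}$$

for $2\le m\le q$. Transposition extends (9) to $q/(q-1)\le m\le2$.

Orient $\partial\Sigma$ upwards and define

$$P_tg=\frac1{2\pi i}\int_{\partial\Sigma}e^{\beta tz}\,\mathsf R_z(\rho g)\,\mathrm dz. \tag{10}$$

For real parameters this is the semigroup. For $\beta$ near $\beta_*$ the integrand decays exponentially, so (10) is holomorphic with values in $W^{1,q}$.

The derivative of $v=\mathsf R_z(\rho g)$ with respect to $(\rho,g)$, in the direction $(h,k)$, is
$$\mathsf R_z\big(\rho k+hg-zhv+\nabla\cdot(h\nabla v)\big).$$
Let $1/q_0=1/2+1/q$, so that $\|h\nabla v\|_{q_0}\le\|h\|_2\|\nabla v\|_q$. By (9), the derivative of (10) is bounded from the $L^2$ norm into $W^{1,q_0}$, locally uniformly. Since $q>d$, the embeddings $W^{1,q}\subset C(\mathbb T)$ and $W^{1,q_0}\subset L^2$ are compact. ∎

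## B ADDITIONAL PROOFS

### B.1 Proof of Lemma 3.1

*Construction.* Let $\Pi$ be the projection onto the frequencies $|k|=1$, and let $\Pi^\perp=I-\Pi$. For $\mu\in[\frac12,\frac32]$ put

$$B=-\nabla\cdot h\nabla-\mu h,\qquad \mathcal A=-\Delta-\mu+\eta B=\rho(H_\rho-\mu),\qquad G=(-\Delta-\mu)^{-1}\Pi^\perp .$$

The operators $B:W^{1,q}\to W^{-1,q}$ and $G:W^{-1,q}\to W^{1,q}$ are bounded uniformly in $h$ and $\mu$. We first build a complex function. With $\mathsf e(x)=e^{ix_1}$, set

$$\varphi=(I+\eta GB)^{-1}\mathsf e=\mathsf e-\eta GB\mathsf e+O(\eta^2)\quad\text{in }W^{1,q}. \tag{11}$$

Then $\Pi\varphi=\mathsf e$, and
$$R=\mathcal A\varphi=(1-\mu)\mathsf e+\eta\Pi B\varphi .$$
Integrating this identity gives $\int\rho\varphi=0$.

*Means.* Replacing $h$ by $h(\cdot-a)$ replaces $\varphi$ by $e^{ia_1}\varphi(\cdot-a)$. By (H1), it follows that $\mathbb E[\rho\varphi]=c\,\mathsf e$ and $\mathbb ER=r(\mu)\mathsf e$ for some scalars $c$ and $r(\mu)$. Replacing $h$ by $h(-\cdot)$ replaces $\varphi$ by $\overline{\varphi(-\cdot)}$, so both scalars are real. By (11), $c=1+O(\eta)$.

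Let $k=(1,0,\dots,0)$. The Fourier coefficient of $B\mathsf e$ at $m+k$ is $(m_1+1-\mu)\hat h(m)$, and $\hat h(0)=0$. Hence (11) gives

$$r(\mu)=1-\mu-\eta^2\sum_{|m+k|\ne1}w_m\frac{(m_1+1-\mu)^2}{|m+k|^2-\mu}+O(\eta^3).$$

The fraction equals $m_1^2/|m|^2+O(1/|m|)$. By (H3), the sum therefore tends to $\nu$, uniformly in $\mu$. The continuous function $r$ changes sign on $[\frac12,\frac32]$. We fix a zero $\mu$, which must satisfy $\mu=1-(\nu+o(1))\eta^2$. In particular $\|R\|_2\lesssim\eta$.

*Resampling.* Let primes refer to the resampled field. For $\|g\|_\infty\le1$ put $v=(I+\eta GB)^{-1}Gg$. Then $\Pi v=0$ and $\Pi^\perp\mathcal Av=\Pi^\perp g$.

Each $w\in\{v,\varphi\}$ is bounded in $W^{1,q}$. Moreover $\mathcal Aw$ is bounded in $L^\infty$, because $\Pi$ has finite rank. Since $\nabla\rho$ is bounded, the identity
$$\rho\Delta w=-\mathcal Aw-\nabla\rho\cdot\nabla w-\mu\rho w$$
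bounds $w$ in $W^{2,q}\subset W^{1,\infty}$. The same holds for $\varphi'$.

Now $\Pi(\varphi-\varphi')=0$, the operator $\mathcal A$ is symmetric, and $\int vR=\int vR'=0$. Therefore

$$\int g(\varphi-\varphi')=\int v\,\mathcal A(\varphi-\varphi')=-\eta\int(h-h')(\nabla v\cdot\nabla\varphi'-\mu v\varphi'). \tag{12}$$

By (H2), this is $O(\eta\varepsilon^d)$. Taking the supremum over $g$ bounds $\|\varphi-\varphi'\|_1$.

For a Fourier mode $w$ in the range of $\Pi$,

$$\int w(R-R')=\eta\int w\,(B-B')\varphi'+\eta\int(\varphi-\varphi')\,Bw. \tag{13}$$

The first term is $O(\eta\varepsilon^d)$, as in (12). So is the second, because $\|\eta Bw\|_\infty\lesssim1$.

Finally, replace $\varphi$ by $\operatorname{Re}\varphi/c$. ∎

### B.2 Proof of Lemma 3.3

Put $f=\mathbf 1_{\{0<x_d<\pi\}}$ and $\tau=\tau_2-\tau_1$. The argument applies to both $\theta_h$ and $\theta_h^\dagger$, for which $\mathsf M_{dd}$ equals $3\nu$ and $\nu$ respectively.

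*The mean.* We have

$$\Gamma^*=\Lambda+\tfrac12\int\rho\,(P_{\tau_1}\varphi)\,fP_\tau f,\qquad\Lambda=\int\rho fP_\tau f .$$

Translating $h$ by $\pi$ along $x_1$ reverses the sign of the second term, so $\mathbb E\Gamma^*=\mathbb E\Lambda$.

By Lemma A.2, $\Lambda=\Gamma_0+\eta\Lambda_1+\eta^2\Lambda_2+O(\eta^3)$ uniformly in $h$. The term $\Lambda_1$ is linear in $h$, so it has mean zero.

To compute $\Lambda_2$, we use (10). Let $u_z=(z-\Delta)^{-1}f$. By a Neumann series, the coefficient of $\eta^2$ in $\int\rho f\,\mathsf R_z(\rho f)$ is $\int\omega\,(z-\Delta)^{-1}\omega$, where
$$\omega=hf-zhu_z+\nabla\cdot(h\nabla u_z)=\nabla h\cdot\nabla u_z .$$
By (H3), its expectation is

$$\sum_k\frac{|\hat f(k)|^2}{(z+|k|^2)^2}\sum_mw_m\frac{(k\cdot m)^2}{z+|k+m|^2}.$$

The inner sum tends to $k^\top\mathsf Mk$. It is $O(|k|^4)$ uniformly on $\partial\Sigma$, since $|z+x|\gtrsim1+x$ there for $x\ge0$. So the $k$th term is $O(|\hat f(k)|^2)$, and dominated convergence applies.

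The residue of $e^{\tau z}(z+|k|^2)^{-2}$ is $\tau e^{-\tau|k|^2}$, and $\hat f$ is supported on the $d$th axis. Therefore

$$\mathbb E\Lambda_2\to c_*\mathsf M_{dd},\qquad c_*=\tau\sum_k|\hat f(k)|^2|k|^2e^{-\tau|k|^2}>0 .$$

This proves the first claim.

*The second moment.* By Lemma A.2, $\Gamma^*=\int p_0P_{\tau_1}(fP_\tau f)$ is tame in $(p_0,\rho)$ near $(\bar p_0,1)$. Hence

$$\Gamma^*-\Gamma_0=\int g_1(p_0-\bar p_0)+\eta\int g_2h+O(\eta^2),$$

with deterministic $g_1\in L^\infty$ and $g_2\in L^2$. Both linear terms are centred with variance $O(\eta^2\varepsilon^d)$, the first by Lemma 3.1 and (T3), the second by (H3). Since $d>2s$, we have $\varepsilon^d=o(\eta^2)$. ∎

## C THE NON-GRADIENT CASE

*Proof of Theorem 3.5.* Put $\varepsilon=n^{-2/(4s+d+4)}$ and $\eta=\kappa\varepsilon^s$. Build $h$ as in Section 3.1 from the even, mean-zero bump $b=\Delta b_0$. Then (H1)–(H3) hold with $\mathsf M=\nu I$ for some $\nu>0$. Also $h=\varepsilon^2\Delta h_0$, where $h_0$ is the corresponding field built from $b_0$.

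Take $\sigma^2=2$ and the drift $\eta\nabla^\perp h$, where $\nabla^\perp=(\partial_2,-\partial_1,0,\dots,0)$. This drift has $C^{s-1}$ norm $O(\kappa)$ and is divergence-free, so $\rho=1$. The Fokker–Planck operator is $\Delta-\eta B$, where now

$$B=\nabla^\perp h\cdot\nabla,\qquad\int v\,Bw=-\int h\,\nabla^\perp v\cdot\nabla w .$$

Thus $B$ is antisymmetric and uniformly bounded from $W^{1,q}$ to $W^{-1,q}$.

Repeat Appendix B.1 with $\mathcal A=-\Delta-\mu+\eta B$ and $R=\mathcal A\varphi$, using $-B$ in the definition of the dual function $v$. Here $B\mathsf e=i\mathsf e\,\partial_2h$, and antisymmetry reverses the sign of the quadratic term in $r(\mu)$. So $\mu=1+(\nu+o(1))\eta^2$. Also $c=1$, because $\Pi\varphi=\mathsf e$. Two of the bounds gain a factor $\varepsilon$.

*First, $\|\varphi-\mathsf e\|_\infty\lesssim\eta\varepsilon$.* Put $y=\varepsilon^2\partial_2h_0$, so that $\|y\|_\infty\lesssim\varepsilon$. Then
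$$-iB\mathsf e=\mathsf e\,\Delta y=\Delta(\mathsf ey)-2\nabla\cdot(y\nabla\mathsf e)+y\Delta\mathsf e .$$
The operator $G\Delta=-\Pi^\perp-\mu G$ is bounded on $L^\infty$, and the other two terms are $O(\varepsilon)$ in $W^{-1,q}$. Hence $\|GB\mathsf e\|_\infty\lesssim\varepsilon$. The claim follows from (11) and $\eta\le\varepsilon$.

*Second, resampling changes $\varphi$ in $L^1$, and $R$ in $L^2$, by $O(\eta\varepsilon^{d+1})$.* The right side of (12) becomes $\eta\int(h-h')Y$, where $Y=\nabla^\perp v\cdot\nabla\varphi'$. The drift is bounded, so the $W^{1,\infty}$ bounds on $v$ and $\varphi'$ show that $\Delta v$ and $\Delta\varphi'$ are bounded.

By the endpoint Schauder estimate, $\nabla v$ and $\nabla\varphi'$ are then bounded in the Zygmund class $B^1_{\infty,\infty}$. This class is an algebra, so
$$|Y(z+x)+Y(z-x)-2Y(z)|\lesssim|x| .$$
As $b$ is even with mean zero, each bump of $h-h'$ contributes $O(\varepsilon^{d+1})$ to $\int(h-h')Y$. The same argument bounds the first term of (13). Its second term changes sign and is again $O(\|\varphi-\varphi'\|_1)$.

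Now take the real part of $\varphi$, put $p_0=1+\varphi/2$, and follow the proof of Proposition 3.2. The bound in (4) holds because the Fokker–Planck semigroup contracts $L^2$. The quantities in Steps 1 and 3 become

$$n\eta^2\varepsilon^{d+2}=\kappa^2\varepsilon^{d/2}\qquad\text{and}\qquad n^2\eta^4\varepsilon^{d+4}=\kappa^4 .$$

So the mixture is again within total variation $C\kappa^2+o(1)$ of the flat model with diffusivity $2\mu$. For small fixed $\kappa$, Le Cam's bound gives

$$\mathcal R_n(\sigma^2;\Theta^{\rm all})\gtrsim|\mu-1|\asymp n^{-4s/(4s+d+4)}.\qquad∎$$
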